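# Assume/Guarantee Contracts for Linear Systems: A Short Proof of the Linear Programming Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracts specify a component by what it assumes of its input and what it guarantees in return. For discrete-time linear systems, and contracts given by linear inequalities on two consecutive samples, Sharf, Besselink, Molin, Zhao and Johansson found a sufficient test for satisfaction that consists of finitely many linear programs. Under a boundedness assumption on the contract, their main theorem also relates boundedness of these programs to the observability index. This paper gives a short, self-contained proof with no state reconstruction and no propagation of estimates. The boundedness claim is false as printed in some boundary cases, and we prove it with three corrections: the usual convention for the index, a history of positive length in the bounded case, and non-empty constraints in the unbounded case. Examples show that each correction is needed. The other claims are proved unchanged.

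## 1. Introduction

A large engineering system is easier to certify when its components can be examined one at a time. Contract theory supports this by attaching assumptions and guarantees to each component. It originated in software design (Meyer (1992)) and has grown into a general methodology (Benveniste et al. (2018)). Its use in control depends on finite tests for requirements that range over infinite time.

Sharf et al. (2020) gave such a test for linear systems and contracts defined by linear inequalities. It is a form of $k$-induction (Sheeran et al. (2000)), in which a linear program (LP) measures how badly the guarantee can fail after holding for $\ell$ steps. Their main result, Theorem 5, orders the values of these programs, says which are bounded when the contract is bounded, and shows that the test is sound.

Most of the effort there goes into boundedness. The state is projected on the observable subspace, the projection is recovered from input-output data and estimated, and the estimate is carried forward by a recursion of constants. The argument for unboundedness is omitted. Sharf et al. (2021, Theorems 2 and 3) extend the theory to affine systems and contracts with longer memory, and introduce a state direction that is invisible in the first few outputs.

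In this paper, both directions come from one question: does the cost depend only on the inputs and the earlier outputs? The answer is read off the kernel of one linear map. If it does, the cost is an affine function of these data, which a bounded contract confines to a bounded set once $\ell\ge1$. If it does not, the cost is unbounded along a line through any feasible point. The projection, the recovery of the state and the recursion all disappear. The other two claims follow by deleting samples from a trajectory, without a preliminary theorem characterizing satisfaction.

The ingredients are elementary, and several are not new. The deletion argument condenses the comparison of programs in Sharf et al. (2020), and the invisible direction is that of Sharf et al. (2021). The fact that a long enough input-output window determines the next output is standard (see Markovsky and Rapisarda (2008)). Sharf et al. (2020, Remark 3) use it to shrink the programs, though not in their proof. Our contribution is the shorter argument and the corrected statement. The proof relies on none of the cited results.

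Section 2 fixes the systems and contracts. Section 3 proves the theorem and compares it with the printed version. Section 4 works through examples.

**Notation.** We write $\mathbb N=\{0,1,2,\dots\}$ and compare vectors entry by entry. Let $\mathcal O_m$ be the matrix with block rows $C,CA,\dots,CA^m$. The observability index $\nu$ is the least positive integer with $\operatorname{rank}\mathcal O_{\nu-1}=\operatorname{rank}\mathcal O_\nu$. The pair $(C,A)$ need not be observable. For $\ell\in\mathbb N$,

$$
\ker\mathcal O_\ell\subseteq\ker CA^{\ell+1}\quad\Longleftrightarrow\quad \ell\ge\nu-1. \tag{1}
$$

Indeed, the inclusion first holds at $\ell=\nu-1$ by definition. It passes from $\ell$ to $\ell+1$ because $\mathcal O_{\ell+1}x=0$ implies $\mathcal O_\ell Ax=0$.

## 2. Assume/Guarantee Contracts

This section recalls the setting of Sharf et al. (2020).

**Definition 1.** A *run* of the system $\Sigma=(\mathcal X_0,A,B,C,D)$ is a sequence $(d_k,x_k,y_k)_{k\in\mathbb N}$ in $\mathbb R^{n_d}\times\mathbb R^{n_x}\times\mathbb R^{n_y}$ with $x_0\in\mathcal X_0$ and

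$$
x_{k+1}=Ax_k+Bd_k,\qquad y_k=Cx_k+Dd_k. \tag{2}
$$

The set $\mathcal X_0\subseteq\mathbb R^{n_x}$ is arbitrary. We stack the input and output as $z_k=[d_k^\top,y_k^\top]^\top$.

**Definition 2.** A *contract* $\mathcal C$ consists of an assumption and a guarantee, which at step $k$ read, respectively,

$$
A^1d_{k+1}+A^0d_k\le a^0, \tag{3}
$$

$$
G^1z_{k+1}+G^0z_k\le g^0. \tag{4}
$$

The system *satisfies* the contract, written $\Sigma\vDash\mathcal C$, if every run obeying (3) at all steps obeys (4) at all steps.

We split $G^1=[G^1_d,\ G^1_y]$ into its input and output columns, and denote the solution sets for a single step by

$$
\begin{aligned}
\mathcal D_\star&=\{(d_0,d_1): A^1d_1+A^0d_0\le a^0\},\\
\Omega_\star&=\{(d_0,d_1,y_0,y_1): G^1z_1+G^0z_0\le g^0\}.
\end{aligned}
$$

The next definition names the hypothesis of the second claim of the original theorem.

**Definition 3.** The contract is *bounded* if $\mathcal D_\star$ is bounded and $\Omega_\star\cap(E\times\mathbb R^{2n_y})$ is bounded for every bounded $E\subseteq\mathbb R^{2n_d}$.

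## 3. Computational Tools for Verification

### 3.1 Verifying Satisfaction

For $n\ge\ell\ge0$ and $p=n-\ell$, let $V_{n,\ell}$ be the following problem in the variables $(d_k,x_k,y_k)_{k=p}^{n+1}$:

$$
\begin{aligned}
\text{maximize}\quad&\max_i\,\big(G^1z_{n+1}+G^0z_n-g^0\big)_i\\
\text{subject to}\quad&\text{the dynamics (2) on the times } p,\dots,n+1,\\
&\text{(3) for } k=p,\dots,n,\\
&\text{(4) for } k=p,\dots,n-1,\\
&x_0\in\mathcal X_0\ \text{ if } p=0.
\end{aligned}
$$

The first state is free when $p>0$. Each choice of $i$ gives an LP, provided that $p>0$ or $\mathcal X_0$ is polyhedral. Let $\theta_{n,\ell}$ be the supremum of the cost, which is $-\infty$ if the problem is infeasible.

**Theorem 1.** Every system $\Sigma$ and contract $\mathcal C$ as in Section 2 have the following properties.

- **(i)** For all $n,\ell\in\mathbb N$,
$$
\theta_{n,n}\le\theta_{n,n-1}\le\dots\le\theta_{n,0},\qquad \theta_{\ell,\ell}\le\theta_{\ell+1,\ell}=\theta_{\ell+2,\ell}=\cdots.
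$$
- **(ii)** Let $\mathcal C$ be bounded. If $n\ge\ell\ge\max\{\nu-1,1\}$, then $\theta_{n,\ell}<\infty$. If $\ell<\min\{n,\nu-1\}$, then $\theta_{n,\ell}=\infty$, provided that $V_{n,\ell}$ is feasible and $\Omega_\star\ne\emptyset$.
- **(iii)** Let $\ell\in\mathbb N$. If $\theta_{\ell+1,\ell}\le0$, and $\theta_{n,n}\le0$ for all $n<\ell$, then $\Sigma\vDash\mathcal C$.

**Proof.** Let $W_\ell$ be the vector space of solutions $w=(d_k,x_k,y_k)_{k=0}^{\ell+1}$ of (2), with $x_0$ free. Let $F_\ell\subseteq W_\ell$ consist of those obeying (3) for $k\le\ell$ and (4) for $k<\ell$. The cost of $w$ is the largest entry of $\Gamma w-g^0$, where

$$
\Gamma w=G^1z_{\ell+1}+G^0z_\ell .
$$

Let $\beta_\ell$ be the supremum of the cost on $F_\ell$.

*(i)* Renumbering time gives $\theta_{n,\ell}=\beta_\ell$ for $n>\ell$, and the extra constraint $x_0\in\mathcal X_0$ gives $\theta_{\ell,\ell}\le\beta_\ell$. Deleting the first sample maps $F_{\ell+1}$ into $F_\ell$ and preserves the cost. Hence

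$$
\theta_{n,n}\le\beta_n\le\beta_{n-1}\le\dots\le\beta_0, \tag{5}
$$

and (i) follows.

*(ii)* Consider the linear map on $W_\ell$ given by

$$
Pw=(d_0,\dots,d_{\ell+1},\,y_0,\dots,y_\ell).
$$

Whether $w$ belongs to $F_\ell$ depends only on $Pw$. The kernel of $P$ consists of the zero-input responses $r_\xi$ whose initial state $\xi$ lies in $\ker\mathcal O_\ell$, and for these

$$
\Gamma r_\xi=G^1_y\,CA^{\ell+1}\xi. \tag{6}
$$

Suppose $\ell\ge\max\{\nu-1,1\}$. By (1) and (6), $\Gamma$ vanishes on $\ker P$, so $\Gamma=LP$ for a linear map $L$. Since $\ell\ge1$, for $w\in F_\ell$ every entry of $Pw$ is a coordinate of a point of $\mathcal D_\star$ or of $\Omega_\star\cap(\mathcal D_\star\times\mathbb R^{2n_y})$. Both sets are bounded. Thus $\Gamma=LP$ is bounded on $F_\ell$, and $\theta_{n,\ell}\le\beta_\ell<\infty$.

Suppose $\ell<\min\{n,\nu-1\}$, and that $F_\ell$ and $\Omega_\star$ are non-empty. By (1), some $\xi\in\ker\mathcal O_\ell$ has $\eta=CA^{\ell+1}\xi\ne0$. Then $\Gamma r_\xi=G^1_y\eta\neq0$, since otherwise $\Omega_\star$ would contain a line in the direction $(0,0,0,\eta)$, contrary to Definition 3. For $w\in F_\ell$, the line $w+\mathbb R r_\xi$ lies in $F_\ell$, and some entry of $\Gamma$ is unbounded above on it. Thus $\theta_{n,\ell}=\beta_\ell=\infty$.

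*(iii)* The hypotheses and (5) give $\theta_{n,n}\le0$ for every $n$, as $\beta_\ell=\theta_{\ell+1,\ell}$. If a run obeying (3) first violated (4) at step $n$, its samples at times $0,\dots,n+1$ would be feasible for $V_{n,n}$ with positive cost. Hence $\Sigma\vDash\mathcal C$. $\blacksquare$

The exact criterion of Sharf et al. (2020, Theorem 3 and Corollary 4) was not needed above. For completeness we recover it, using their extension argument. Call (3) *extendable* if every $(d_0,d_1)\in\mathcal D_\star$ admits a $d_2$ with $(d_1,d_2)\in\mathcal D_\star$.

**Corollary 2.** If (3) is extendable, then $\Sigma\vDash\mathcal C$ holds exactly when $\theta_{n,n}\le0$ for every $n\in\mathbb N$.

**Proof.** Sufficiency was shown in the proof of (iii). For necessity, take a feasible point of $V_{n,n}$. Continue its input by extendability, and its state and output by (2). The resulting run obeys (3) at all steps, so it obeys (4) at step $n$. The cost of the point is therefore non-positive. $\square$

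### 3.2 Relation to the Original Statement

Claims (i) and (iii) are those of Sharf et al. (2020, Theorem 5). For bounded contracts, the second claim there asserts $\theta_{n,\ell}<\infty$ for $n\ge\ell\ge\nu-1$, and $\theta_{n,\ell}=\infty$ for $\ell<\min\{n,\nu-1\}$. The following remarks account for the three differences.

**Remark 1 (the index).** The notation paragraph of that paper defines $\nu$ through $\operatorname{rank}\mathcal O_\nu=\operatorname{rank}\mathcal O_{\nu+1}$, which gives one less than our index. Its proof recovers the observable state from $\nu$ outputs, and so uses our convention. With the literal definition the claim is false, as Section 4.1 shows.

**Remark 2 (history of length zero).** The condition $\ell\ge1$ excludes only the case $\nu=1$, $\ell=0$, in which no guarantee appears among the constraints. Let $\mathcal C$ be bounded, with $\mathcal D_\star$ and $\Omega_\star$ non-empty. We claim that $\beta_0<\infty$ if and only if $C=0$.

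If $C=0$, the cost is a continuous function of $(d_0,d_1)$, which ranges over a bounded set. Otherwise, choose $\xi$ with $C\xi\ne0$, and let $r\in W_0$ be the zero-input response from $\xi$. Then $\Gamma r\ne0$, because $\Omega_\star$ contains no line in the direction $(0,0,C\xi,CA\xi)$. Adding multiples of $r$ preserves the non-empty set $F_0$, so $\beta_0=\infty$.

For $n\ge1$, the excluded assertion therefore fails for every system with $C\ne0$. The remaining value $\theta_{0,0}$ depends on $\mathcal X_0$. It equals $\beta_0$ if $\mathcal X_0=\mathbb R^{n_x}$. It is less than $\infty$ if $\mathcal X_0$ is bounded, since the feasible set is then bounded.

**Remark 3 (non-empty constraints).** An infeasible problem cannot have the value $+\infty$. Feasibility already implies $\Omega_\star\ne\emptyset$ when $\ell\ge1$. Both provisos in (ii) hold as soon as one run of $\Sigma$ obeys (3) and (4) at all steps. Section 4.2 shows that neither can be removed.

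## 4. Worked Examples

### 4.1 Contract Satisfaction

Consider the scalar delay line $y_{k+q}=d_k$, where $q\ge1$, with state $x_k=(y_k,\dots,y_{k+q-1})$. Its observability index is $\nu=q$. Take the bounded contract with assumption $|d_k|,|d_{k+1}|\le1$ and guarantee $|y_k|,|y_{k+1}|\le1$. The cost on $F_\ell$ is $\max\{|y_\ell|,|y_{\ell+1}|\}-1$.

If $\ell=0$, then $y_0$ is an unconstrained coordinate of $x_0$. If $\ell<q-1$, the same is true of $y_{\ell+1}$. In all other cases $|y_\ell|\le1$ and $|y_{\ell+1}|=|d_{\ell+1-q}|\le1$, with equality for the constant trajectory of ones. Therefore

$$
\theta_{\ell+1,\ell}=\begin{cases}\infty,&\ell<\max\{q-1,1\},\\ 0,&\ell\ge\max\{q-1,1\}.\end{cases}
$$

For $\mathcal X_0=[-1,1]^q$, the values $\theta_{n,n}$ are non-positive, and (iii) certifies the contract with $\ell=\max\{q-1,1\}$.

The choice $q=1$ gives $\theta_{1,0}=\infty$ although $0\ge\nu-1$, as in Remark 2. For $q=3$, the literal index of Remark 1 equals $2$ and would predict $\theta_{2,1}<\infty$, whereas $\theta_{2,1}=\infty$.

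### 4.2 Degenerate Contracts

Take $q=3$ and append a second output that is identically zero. Add to the guarantee the requirement that this output equal $1$ at both times. The contract is still bounded, $\Omega_\star$ is non-empty, and $\nu=3$. However, $V_{2,1}$ is infeasible, so $\theta_{2,1}=-\infty$.

Next, take the delay line with $q=2$ and replace the guarantee by the single inequality $0\le-1$. The contract is bounded, with $\Omega_\star=\emptyset$. The problem $V_{1,0}$ is feasible and has constant cost, so $\theta_{1,0}=1$.

In both cases $\ell<\min\{n,\nu-1\}$, yet the value is not $+\infty$.

## 5. Conclusions and Future Research

The ordering of the programs and the soundness of the test follow from deleting samples of a trajectory. For bounded contracts, the role of the observability index follows from identity (6), subject to the boundary conditions in Theorem 1(ii). It would be useful to know whether an equally short argument covers systems with disturbances, where past data no longer determine the next output.

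## References

Benveniste, A., et al. (2018). Contracts for system design. *Foundations and Trends in Electronic Design Automation*, 12(2–3), 124–400.

Markovsky, I. and Rapisarda, P. (2008). Data-driven simulation and control. *International Journal of Control*, 81(12), 1946–1959.

Meyer, B. (1992). Applying "design by contract". *Computer*, 25(10), 40–51.

Sharf, M., Besselink, B., Molin, A., Zhao, Q., and Johansson, K.H. (2020). Assume/guarantee contracts for dynamical systems: Theory and computational tools. arXiv:2012.12657.

Sharf, M., Besselink, B., and Johansson, K.H. (2021). Verifying contracts for perturbed control systems using linear programming. arXiv:2111.01259.

Sheeran, M., Singh, S., and Stålmarck, G. (2000). Checking safety properties using induction and a SAT-solver. In *Formal Methods in Computer-Aided Design*, LNCS 1954. Springer.
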